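# How simple can learning from noisy samples be? A short proof of the heterogeneous Gaussian mixture bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras, Cherapanamjeri and Daskalakis explain the value of noisy training data through a minimax bound for learning a $k$-atomic distribution from samples with different Gaussian noise levels. Their proof solves a one-dimensional moment problem for every direction in a net and every block of a partition, and then reassembles the answers. We give a proof with no one-dimensional problems. Its core is a short induction that approximates a Lipschitz function on $2k$ points, in any dimension, by a polynomial of degree $2k-1$ with small coefficients. It follows that any $k$-atomic distribution that fits the estimated moments is accurate. We recover the full theorem, including its dependence on the failure probability and its near-linear running time. The factors $k$ and $k^3$ in the bound improve to $\sqrt k$ and $k$.

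## 1 Introduction

Clean data are expensive and noisy data are cheap, so one would like to know how much each contributes to learning. Daras, Cherapanamjeri and Daskalakis (2024), henceforth DCD, answer this for mixtures of $k$ Gaussians. A sample with noise level $\sigma\ge1$ is worth $\sigma^{-4}$ unit-noise samples for finding the span of the means. It is worth only $\sigma^{-(4k-2)}$ for locating the means within that span.

The hard part of their upper bound is the passage from moments to Wasserstein distance. They import a one-dimensional theorem for this, and much of their proof serves to lift it to higher dimensions. We prove the multivariate inequality directly, which makes the lifting unnecessary (Table 1).

| Task | DCD | This paper |
|---|---|---|
| From moments to $W_1$ | A cited one-dimensional theorem, then a slicing inequality over a net of directions | One induction |
| High confidence | A weighted greedy partition, one estimator per block and direction, then a median in $W_1$ | Clip each summand |
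| Computing the atoms | A description of the moment space, semidefinite programs, Gauss quadrature, then a product-grid search | Bisection on one polynomial system of fixed size |
| Second moments | Three error terms bounded separately | One use of Bernstein's inequality |
| Sample splitting | A random split and a concentration argument | Odd and even indices |

*Table 1: The two proofs of the upper bound.*

**Our contributions** are:

- An elementary moment comparison inequality in every dimension (Lemma 4.3 and Corollary 4.4).
- A complete proof of the main theorem of DCD with better dependence on $k$ (Theorem 4.2). It cites no result about mixtures or moment problems.

## 2 Background and Related Work

### 2.1 Learning mixtures from moments

Wu and Yang (2020) treat equal noise levels on the line. They estimate moments with Hermite polynomials. Using duality and polynomial interpolation, they show that an error of $\eta$ in the first $2k-1$ moments costs $O(k\eta^{1/(2k-1)})$ in $W_1$. Doss et al. (2023) reach higher dimensions by a principal-component projection followed by one-dimensional slices. DCD extend this scheme to unequal noise levels. We keep the Hermite estimates, the use of duality, the principal-component step and the two weightings of DCD.

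Other recent transport bounds also pass through slices. Fan and Li (2023) combine projections on lines and planes, and Bui (2026) lifts a scalar inequality along one well-chosen direction. Fitting all multivariate moments at once is the generalized method of moments; see Wei, Mukherjee and Nguyen (2023). He and Cheng (2026) use such a fit after a projection, for Hellinger loss, and rely on a moment theorem of Doss et al.

Our induction uses the interpolation recursion of Aitken (1932) and Neville (1934), of which multivariate forms are known (Gasca and Mühlbach, 1992). What we add is to recurse on a *farthest* pair of points and to stop once the diameter is small. The clipping argument is a variant of that of Catoni (2012). The subspace computation is the randomized power method (Halko, Martinsson and Tropp, 2011). We include proofs of both.

### 2.2 Standard facts

The upper bound uses four textbook results. The last is needed only for the running time.

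**(F1) Duality** (Villani, 2003, Theorem 1.14). For compactly supported probability measures, $W_1(\nu,\nu')$ is the supremum of $\int f\,d(\nu-\nu')$ over $1$-Lipschitz $f$ with $f(0)=0$.

**(F2) Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.2). Let $\xi_i$ be independent and centered with $\mathbb E e^{|\xi_i|/\kappa}\le2$. For some $c>0$ depending only on $\kappa$,
$$\mathbb P\Big\{\Big|\sum_i b_i\xi_i\Big|\ge s\Big\}\le2\exp\big(-c\min\{s^2/\|b\|_2^2,\ s/\|b\|_\infty\}\big).$$

**(F3) Nets** (Vershynin, 2018, Sections 4.2 and 4.4). There is a set of at most $9^d$ unit vectors $u\in\mathbb R^d$ over which $\|B\|\le2\max_u|u^\top Bu|$ for every symmetric $B$.

**(F4) Quantifier elimination** (Tarski, 1951). Let $\Phi(\theta,z)$ be a fixed finite system of polynomial inequalities with integer coefficients. Then "$\Phi(\theta,z)$ holds for some real $\theta$" is equivalent to a computable Boolean combination of polynomial inequalities in $z$. It can therefore be tested with a number of arithmetic operations and comparisons that depends only on $\Phi$.

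## 3 Method

**Problem Setting.** We observe $X_i=Y_i+\sigma_ig_i\in\mathbb R^d$ for $i\le n$. All $Y_i\sim\mathcal D$ and $g_i\sim\mathcal N(0,I)$ are independent, and the levels $\sigma_i\ge1$ are known. The unknown $\mathcal D$ has at most $k$ atoms, and the allowed failure probability is $\delta$. Throughout,
$$r=2k-1,\qquad L=\log(1/\delta),\qquad N_j=\sum_{i=1}^n\sigma_i^{-2j}.$$

**Algorithm 1** (for $\mathcal D$ supported in the unit ball).

1. If $N_2\le2(d+L)$ or $N_r\le2$, return the point mass at $0$.
2. Sort the samples so that $\sigma_1\le\dots\le\sigma_n$. Let $J_1$ be the odd indices and $J_2$ the even ones.
3. If $d\le k$, set $U=I$. Otherwise use $J_1$ to compute a $d\times k$ matrix $U$ of approximate principal directions (Lemmas A.1 and A.2).
4. From $(U^\top X_i)_{i\in J_2}$, estimate all moments of $U^\top Y$ of degree at most $r$ (Lemma 4.5).
5. Find a $k$-atomic distribution that fits these estimates (Lemma 4.6), and return its image under $U$. If none is found, return the point mass at $0$.

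**Method Discussion.** The main point is that *every* fit in Step 5 is accurate. The fit and the truth together have at most $2k$ atoms. So, in (F1), we need to approximate $f$ by a polynomial only on those $2k$ points.

## 4 Theoretical Results

### 4.1 Setting

**Definition 4.1.** A probability distribution is *$k$-atomic* if its support has at most $k$ points. The distance $W_1(\nu,\nu')$ is the minimum of $\mathbb E|Y-Y'|$ over couplings of $Y\sim\nu$ and $Y'\sim\nu'$, where $|\cdot|$ is the Euclidean norm.

We write $\mathbb B^p$ for the closed unit ball of $\mathbb R^p$. For a multi-index $\alpha$ of total degree $|\alpha|$, let $m_\alpha(\nu)=\int x^\alpha d\nu$. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients, so that $\|PQ\|_1\le\|P\|_1\|Q\|_1$.

The letters $C,c$ denote positive absolute constants. Running time counts operations on real numbers and Gaussian draws, and $\widetilde O_k$ hides factors depending on $k$ and logarithms of $n$, $d$ and $1/\delta$.

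### 4.2 Main theoretical results and discussion

**Theorem 4.2 (Upper bound).** *Let $n,d,k\in\mathbb N$, $R>0$, $\delta\in(0,1/2)$ and $\sigma_1,\dots,\sigma_n\ge1$. There is a procedure, running in time $\widetilde O_k(nd)$, with the following guarantee. Let $\mathcal D$ be $k$-atomic with atoms of norm at most $R$. Given independent $X_i\sim\mathcal D*\mathcal N(0,\sigma_i^2I)$, it returns a $k$-atomic $\widehat{\mathcal D}$ such that, with probability at least $1-\delta$,*
$$W_1(\mathcal D,\widehat{\mathcal D})\le C\max(1,R)\left[\sqrt k\left(\frac{d+\log(1/\delta)}{\sum_i\sigma_i^{-4}}\right)^{1/4}+k\left(\frac{\log(1/\delta)}{\sum_i\sigma_i^{-(4k-2)}}\right)^{1/(4k-2)}\right].$$

**Discussion.** Theorem 4.2 of DCD has prefactors $k$ and $k^3$, and its second numerator is $k\log k+\log(1/\delta)$. It treats $R$ as a constant and imposes two conditions on the effective sample sizes. The statement above therefore implies it.

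The rest of this section handles dimension $p\le k$. Appendix A reduces to this case and completes the proof. Appendix B, which is independent of the upper bound, records the standard argument for the companion lower bound.

### 4.3 Proof: Low-dimensional Setting

**Lemma 4.3 (Approximation on a finite set).** *Let $K\ge1$ and $\varepsilon=4\sqrt p/K$. Let $f:\mathbb R^p\to\mathbb R$ be $1$-Lipschitz with $f(0)=0$. For every $j\ge1$ and every nonempty $S\subset\mathbb B^p$ with at most $j+1$ points, there is a polynomial $P$ of degree at most $j$ with*
$$|P-f|\le\varepsilon\ \text{ on }S,\qquad\|P\|_1\le\varepsilon K^j.$$

*Proof.* We induct on $j$, noting that $\varepsilon K^j\ge4\sqrt p$. If $S$ has diameter at most $\varepsilon$, take the constant $P=f(a)$ for any $a\in S$.

Otherwise let $a,b\in S$ be a farthest pair, and put
$$\ell_a(x)=\frac{\langle x-b,\,a-b\rangle}{|a-b|^2},\qquad\ell_b(x)=\frac{\langle x-a,\,b-a\rangle}{|a-b|^2}.$$
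Then $\ell_a+\ell_b=1$ and $\ell_a(b)=\ell_b(a)=0$. By Cauchy–Schwarz and the choice of the pair, both functions are at most $1$ on $S$. Hence both are nonnegative on $S$. Moreover,
$$\|\ell_a\|_1,\ \|\ell_b\|_1\le\frac{\sqrt p+1}{|a-b|}\le\frac K2.$$

If $j=1$, then $S=\{a,b\}$. The polynomial $P=f(b)+(f(a)-f(b))\ell_a$ equals $f$ on $S$ and has $\|P\|_1\le\sqrt p+2\le\varepsilon K$.

If $j\ge2$, the case $j-1$ gives $P_a$ for $S\setminus\{b\}$ and $P_b$ for $S\setminus\{a\}$. Set
$$P=\ell_aP_a+\ell_bP_b.$$
Its degree is at most $j$, and $\|P\|_1\le2\cdot\frac K2\cdot\varepsilon K^{j-1}=\varepsilon K^j$. On $S$ we have
$$|P-f|\le\ell_a|P_a-f|+\ell_b|P_b-f|\le(\ell_a+\ell_b)\,\varepsilon=\varepsilon,$$
because $\ell_a$ vanishes at the only point where $P_a$ is uncontrolled, and likewise for $\ell_b$. ∎

**Corollary 4.4 (Moment comparison).** *Let $\nu,\nu'$ be $k$-atomic on $\mathbb B^p$, and let $\eta>0$. If $|m_\alpha(\nu)-m_\alpha(\nu')|\le\eta$ for all $|\alpha|\le r$, then*
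$$W_1(\nu,\nu')\le12\sqrt p\;\eta^{1/r}.$$

*Proof.* Since $W_1\le2$, we may assume $\eta\le1$. Take $f$ as in (F1). Apply Lemma 4.3 to the union of the two supports, with $j=r$ and $K=\eta^{-1/r}$. Then
$$\int f\,d(\nu-\nu')\le2\varepsilon+\eta\|P\|_1\le3\varepsilon=12\sqrt p\;\eta^{1/r}.\qquad∎$$

For $p=1$ this is the inequality of Wu and Yang without its factor $k$. We next estimate the moments.

**Lemma 4.5 (Moment estimation).** *Let $\nu$ be a distribution on $\mathbb B^p$ with $p\le k$. Let $X_i\sim\nu*\mathcal N(0,\sigma_i^2I)$, $i\in J$, be independent, with $\sigma_i\ge1$. Put*
$$N=\sum_{i\in J}\sigma_i^{-2r},\qquad t=3k+\log(3/\delta),\qquad v=(9r)^r/N,\qquad\eta=2\sqrt{vt}.$$
*In time $O_k(|J|)$ one can compute numbers $\widehat m_\alpha$ such that, with probability at least $1-\delta/3$, we have $|\widehat m_\alpha-m_\alpha(\nu)|\le\eta$ for all $|\alpha|\le r$.*

*Proof.* Let $h\sim\mathcal N(0,I_p)$ be independent of the data. Define the Hermite polynomial
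$$H_{\alpha,\sigma}(x)=\mathbb E_h\big(x+\sqrt{-1}\,\sigma h\big)^\alpha,$$
which is real because $h$ is symmetric. Let $X=Y+\sigma g$ with $Y\sim\nu$. The coordinates of $g+\sqrt{-1}\,h$ are independent and rotation invariant in $\mathbb C$, so their positive powers have mean zero. Thus $\mathbb EH_{\alpha,\sigma}(X)=m_\alpha(\nu)$.

We have $\mathbb Eg_j^{2r}=1\cdot3\cdots(2r-1)\le r^r$, so $1+|g_j|+|h_j|$ has $L^{2r}$ norm at most $3\sqrt r$. By Jensen's inequality and $\sigma\ge1$,
$$\mathbb EH_{\alpha,\sigma}(X)^2\le\prod_{j=1}^p\mathbb E\big[\sigma(1+|g_j|+|h_j|)\big]^{2\alpha_j}\le(9r\sigma^2)^r.$$
Hence the independent variables $Z_i=\sigma_i^{-2r}H_{\alpha,\sigma_i}(X_i)/N$ satisfy $\sum_i\mathbb EZ_i=m_\alpha(\nu)$ and $\sum_i\mathbb EZ_i^2\le v$.

Let $\psi(x)=\max(-1,\min(1,x))$ and $\lambda=\sqrt{t/v}$, and define
$$\widehat m_\alpha=\frac1\lambda\sum_{i\in J}\psi(\lambda Z_i).$$
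For every real $x$ we have $e^{\pm\psi(x)}\le1\pm x+x^2$. Therefore
$$\mathbb Ee^{\pm\lambda\widehat m_\alpha}\le\prod_i\big(1\pm\lambda\mathbb EZ_i+\lambda^2\mathbb EZ_i^2\big)\le e^{\pm\lambda m_\alpha(\nu)+t}.$$
By Markov's inequality, $|\widehat m_\alpha-m_\alpha(\nu)|$ exceeds $2t/\lambda=\eta$ with probability at most $2e^{-t}$. There are $\binom{p+r}{p}\le2^{3k-1}$ multi-indices, and $2^{3k}e^{-t}\le\delta/3$. ∎

These statements already give the low-dimensional error bound for any fit. The next lemma serves only to find a fit quickly.

**Lemma 4.6 (Finding a fit).** *Let $p\le k$. Suppose some $k$-atomic distribution on $\mathbb B^p$ has all its moments of degree at most $r$ within $\eta$ of given numbers $\widehat m_\alpha$. Then such a distribution with tolerance $2\eta$ can be found in time $O_k(\log(2+1/\eta))$.*

*Proof.* Describe a candidate by its weights and atoms, $\theta=(w_1,\dots,w_{k-1},y_1,\dots,y_k)$, with $w_k=1-\sum_{j<k}w_j$. Call $\theta$ *valid* if all $w_j\ge0$ and all $|y_j|^2\le1$. Call it a *solution* if also $|\sum_jw_jy_j^\alpha-\widehat m_\alpha|\le\eta$ for all $|\alpha|\le r$.

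By (F4), we can test in time $O_k(1)$ whether a given box contains a solution. Start with the box whose sides are all $[-1,1]$. Repeatedly halve a longest side and keep a half that contains a solution, until all sides are at most $\tau=\eta/(4k)$. Return the point of the last box nearest the origin.

Each coordinate of this point lies between $0$ and the corresponding coordinate of a solution in the box, so the point is valid. Its moments differ from those of that solution by at most $2(k-1)\tau+r\tau\le\eta$. ∎

## 5 Limitations and Future Work

As in DCD, the running time is near-linear only for fixed $k$, and the noise levels must be known. The constant supplied by (F4) is very large, and we make no claim about bit complexity or practical speed. We have not determined the optimal powers of $k$ in the error bound.

## A High-dimensional Upper Bound: Proof of Theorem 4.2

### A.1 Reduction to Low Dimensions

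Assume that $\mathcal D$ is supported in $\mathbb B^d$ and that $d>k$. The matrix $\Sigma=\mathbb E_{Y\sim\mathcal D}YY^\top$ has rank at most $k$. We estimate it by
$$A=\frac1M\sum_{i\in J_1}\sigma_i^{-4}\big(X_iX_i^\top-\sigma_i^2I\big),\qquad M=\sum_{i\in J_1}\sigma_i^{-4}.$$

**Lemma A.1.** *If $M\ge d+L$, then $\|A-\Sigma\|\le C\sqrt{(d+L)/M}$ with probability at least $1-\delta/3$.*

*Proof.* Fix a unit vector $u$. Put $\zeta_i=\langle u,X_i\rangle/\sigma_i$ and $b_i=\sigma_i^{-2}/M$. Then
$$u^\top(A-\Sigma)u=\sum_{i\in J_1}b_i(\zeta_i^2-\mathbb E\zeta_i^2),\qquad\|b\|_2^2=1/M,\qquad\|b\|_\infty\le1/M.$$
Since $|\zeta_i|\le1+|\langle u,g_i\rangle|$, (F2) applies with an absolute constant $\kappa$. Together with (F3), it gives
$$\mathbb P\{\|A-\Sigma\|\ge2s\}\le2\cdot9^d\,e^{-cM\min(s^2,s)}.$$
Take $s$ to be a large constant times $\sqrt{(d+L)/M}$. ∎

Forming and diagonalizing $A$ would exceed the time bound, so we use the power method. Let $G$ be a $d\times k$ matrix of fresh standard Gaussians, and let $q=\lceil3\log_2(3d/\delta)\rceil$. Let $U$ have $k$ orthonormal columns whose span contains the columns of $A^qG$. A product of $A$ with a vector costs $O(nd)$, so computing $U$ costs $O_k(ndq)$.

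**Lemma A.2.** *Fix $A$ with $\|A-\Sigma\|\le\beta$. With probability at least $1-\delta/3$ over $G$,*
$$\mathbb E_{Y\sim\mathcal D}|Y-UU^\top Y|^2\le3k\beta.$$

*Proof.* On $\ker\Sigma$ we have $|Ax|\le\beta|x|$, so at most $k$ eigenvalues of $A$ exceed $\beta$ in modulus. Let the columns of $V$ be orthonormal eigenvectors for the $k$ eigenvalues of largest modulus.

The $k\times k$ matrix $G^\top V$ is standard Gaussian. The $j$th row of its inverse has length $1/\gamma_j$, where $\gamma_j$ is the distance from its $j$th column to the span of the others. Each $\gamma_j$ is distributed as $|\mathcal N(0,1)|$, so $\mathbb P\{\gamma_j\le s\}\le s$. By a union bound and Markov's inequality, with probability at least $1-\delta/3$,
$$\|(G^\top V)^{-1}\|\le6k^{3/2}/\delta\quad\text{and}\quad\|G\|_F^2\le6dk/\delta.$$
On this event $1+\|(G^\top V)^{-1}\|\,\|G\|\le(3d/\delta)^3\le2^q$.

Let $x$ be a unit vector with $U^\top x=0$. Write $A^qx=Vy+z$ with $V^\top z=0$, so that $|z|\le\beta^q$. Since $G^\top A^qx=0$, we get $y=-(G^\top V)^{-1}G^\top z$, and hence $|A^qx|\le(2\beta)^q$. Jensen's inequality in an eigenbasis gives $|Ax|\le|A^qx|^{1/q}\le2\beta$. Thus $x^\top\Sigma x\le3\beta$.

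With $\Pi=I-UU^\top$, the matrix $\Pi\Sigma\Pi$ therefore has norm at most $3\beta$ and rank at most $k$. Its trace is $\mathbb E|\Pi Y|^2$. ∎

### A.2 Proof of Theorem 4.2

*Normalization.* If $R>1$, replace $X_i$ by $X_i/R+\sigma_i\sqrt{1-R^{-2}}\,g_i'$ with fresh $g_i'\sim\mathcal N(0,I)$. This shrinks $\mathcal D$ by the factor $R$ and leaves the noise levels unchanged. We scale the output back at the end. So assume that $\mathcal D$ is supported in $\mathbb B^d$, and run Algorithm 1.

*Small samples.* If Step 1 returns, the error is at most $1$. The bracket in the theorem is then at least $1/2$, because $L\ge\log2$. So assume $N_2>2(d+L)$ and $N_r>2$.

*The split.* For a nonincreasing sequence in $[0,1]$, the sum of the odd-indexed terms minus the sum of the even-indexed terms lies in $[0,1]$. Hence
$$M=\sum_{i\in J_1}\sigma_i^{-4}\ge\frac{N_2}2\ge d+L,\qquad N=\sum_{i\in J_2}\sigma_i^{-2r}\ge\frac{N_r-1}2\ge\frac{N_r}4.$$

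*Projection error.* Given $U$, let $\nu$ be the law of $U^\top Y$ for $Y\sim\mathcal D$, and let $U\nu$ be its image under $U$. If $d\le k$, then $U\nu=\mathcal D$. Otherwise couple $Y$ with $UU^\top Y$. By Lemmas A.1 and A.2, with probability at least $1-2\delta/3$,
$$W_1(\mathcal D,U\nu)\le C\sqrt k\,\big((d+L)/N_2\big)^{1/4}.\tag{1}$$

*Estimation error.* Condition on $U$, which is independent of the samples in $J_2$. The distribution $\nu$ is $k$-atomic on $\mathbb B^p$ with $p=\min(d,k)$. The vectors $U^\top X_i$, $i\in J_2$, are independent with laws $\nu*\mathcal N(0,\sigma_i^2I_p)$.

By Lemma 4.5, with probability at least $1-\delta/3$, the moments of $\nu$ are within $\eta$ of the estimates. Lemma 4.6 then returns a $k$-atomic $\widehat\nu$ on $\mathbb B^p$ whose moments are within $3\eta$ of those of $\nu$. Corollary 4.4 gives
$$W_1(\nu,\widehat\nu)\le12\sqrt k\,(3\eta)^{1/r}=36\cdot6^{1/r}\sqrt{kr}\,\Big(\frac tN\Big)^{1/(2r)}\le Ck\Big(\frac L{N_r}\Big)^{1/(4k-2)}.\tag{2}$$
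The last step uses $t\le7kL$, $N\ge N_r/4$ and $(28k)^{1/(4k-2)}\le6$.

The output is $\widehat{\mathcal D}=U\widehat\nu$, and $U$ is an isometry. Adding (1) and (2) proves the error bound with probability at least $1-\delta$.

*Running time.* Sorting costs $O(n\log n)$. Step 3 costs $O_k(nd\log(d/\delta))$ and Step 4 costs $O_k(nd)$. Step 5 costs $O_k(d+\log n)$, since $\eta\ge n^{-1/2}$. The total is $O_k(nd\log(nd/\delta))$. ∎

## B Lower Bound

For completeness we prove the companion lower bound, Theorem 4.4 of DCD, by the usual moment-matching method (Wu and Yang, 2020). We claim no new idea here. The condition $k\ge2$ is needed for the first term, since for $k=1$ a weighted mean does better.

**Proposition B.1.** *Let $k\ge2$, $\delta\le1/4$, $N_2\ge d+L$ and $N_r\ge L$. For every estimator there is a $k$-atomic $\mathcal D$ on $\mathbb B^d$ such that, with probability at least $\delta$,*
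$$W_1(\mathcal D,\widehat{\mathcal D})\ge c\max\Big\{\big((d+L)/N_2\big)^{1/4},\ k^{-1}(L/N_r)^{1/(4k-2)}\Big\}.$$

*Proof.* Fix $j\in\{2,r\}$, $s\in(0,1]$ and a unit vector $u$. Let $B\sim\mathrm{Bin}(j,1/2)$. Let $\rho_u$ and $\rho_u'$ be the laws of $(2B/j-1)su$ given that $B$ is even and odd, respectively. Both are $k$-atomic, and $W_1(\rho_u,\rho'_u)\ge2s/j$. The signed measure $\Delta=\rho_u-\rho_u'$ is a multiple of a $j$th finite difference, so it annihilates polynomials of degree below $j$. In particular both laws have the same mean as their average, namely $0$.

By Jensen's inequality, the density of $\rho_u'*\mathcal N(0,I)$ is at least $e^{-1/2}$ times the standard Gaussian density. Therefore
$$\chi^2\big(\rho_u*\mathcal N(0,I)\,\big\|\,\rho_u'*\mathcal N(0,I)\big)\le\sqrt e\iint e^{\langle x,y\rangle}d\Delta(x)\,d\Delta(y)\le4\sqrt e\sum_{l\ge j}\frac{s^{2l}}{l!}\le5s^{2j}.$$
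At noise level $\sigma_i$ the same bound holds with $s/\sigma_i$ in place of $s$. Since $\mathrm{KL}\le\chi^2$, the laws of the whole sample satisfy $\mathrm{KL}\le5s^{2j}N_j$.

Take $s^{2j}=L/(25N_j)$, so that $\mathrm{KL}\le L/5$. Suppose an estimator had error below $s/j$ with probability above $1-\delta$ under both laws. Data processing would give $\mathrm{KL}\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge L/4$, a contradiction. For $j=r$ this proves the second term. For $j=2$ it proves the bound $c(L/N_2)^{1/4}$, which gives the first term when $d$ is bounded by an absolute constant.

For larger $d$, random sign vectors and Hoeffding's inequality give $T\ge\max(16,e^{c_0d})$ unit vectors with pairwise $|\langle u,u'\rangle|\le1/2$, for an absolute $c_0\in(0,1]$. Take $j=2$ and $s^4=c_0d/(20N_2)$. The distributions $\rho_u$ are $s$-separated in $W_1$, and every $\rho'_u$ is the point mass at $0$. Each sample law is thus within KL divergence $\frac14\log T$ of one reference law. By Fano's inequality, for some $u$ the error is at least $s/2$ with probability at least $\frac34-\frac{\log2}{\log T}\ge\frac12$. Taking the largest of the three bounds finishes the proof. ∎
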